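\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{deff}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\eop}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\circarrow}{\stackrel{\bullet}{\rightarrow}}
\newcommand{\bCL}{\mathbf{CL}}
\newcommand{\x}{\times}
\newcommand{\two}{\mathbf{2}}
\newcommand{\four}{\mathbf{4}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\rev}{\mathrm{rev}}

\begin{document}

\title{{\bf The higher-order equational theory of the well-founded fixed point is $\Pi^1_1$-complete}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The well-founded fixed point gives meaning to recursive definitions with negation.
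Carayol and \'Esik asked whether its identities over complete lattices, in the
language of cartesian categories, can be decided or axiomatized. We study these
questions in the language of cartesian closed categories, where functions may also
be defined by recursion. We prove that an identity is valid iff its two sides have
the same B\"ohm tree and the same `mark', a set of positions modulo finite sets, on
every infinite branch. Validity is decidable when fixed points are taken only at
types of order $0$. When order $1$ is allowed, the valid identities are not
recursively enumerable, although the equivalence of recursive program schemes under
least fixed points is decidable. From order $2$ on, they form a $\Pi^1_1$-complete
set. Thus the higher-order theory has no effective axiomatization and is not
determined by the finite lattices.
\end{abstract}

\section{Introduction}

The equational laws of least fixed points are well understood. In the language of
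cartesian categories they are the identities of iteration theories \cite{BEbook}.
When function spaces are added \cite{BEccc}, the language becomes the simply typed
$\lambda$-calculus with fixed point combinators, and two terms agree in all
continuous models exactly when they have the same B\"ohm tree. For classical
recursive program schemes, whose unknowns are functions of order $1$, equality of
the trees is decidable \cite{Courcelle,Senizergues}. For arbitrary terms it has
recently been shown to be $\Pi^0_1$-complete, using schemes of order $4$ \cite{XS}.

Definitions with negation are not monotonic. They are commonly given the
well-founded semantics \cite{VRS}, whose abstract form is the well-founded fixed
point of \cite{DMT}. Carayol and \'Esik \cite{CE} turned it into a dagger operation
on a cartesian category $\bCL$. They proved some of the iteration theory identities,
refuted others, and asked for an algorithmic and an axiomatic description of those
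that hold. The well-founded fixed point is also applied at function types, to
templates \cite{Dasseville} and to higher-order logic programs \cite{CRS}, and
cartesian closed categories provide the setting for this \cite{Pollaci}. Its
identities are then the transformations of recursive definitions that are correct
whatever the unspecified modules compute.

In this paper we describe the valid identities of $\bCL$ as a cartesian closed
category. Every infinite branch of a B\"ohm tree is produced by a recursion that
never ends. We call the set of depths at which this recursion is unfolded, taken
modulo finite sets, the \emph{mark} of the branch. Theorem~\ref{thm-char} says that
the tree and its marks form a complete invariant. Let the order of an identity be
the largest order of a type at which it takes a fixed point. We obtain the following.
\begin{itemize}
\item At order $0$, which contains the language of \cite{CE}, validity is decidable
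(Proposition~\ref{prop-zero}).
\item At order $1$, validity is $\Pi^0_1$-hard, so that no effective axiomatization
exists (Theorem~\ref{thm-one}).
\item At each order $n\geq 2$, and without a bound on the order, validity is
$\Pi^1_1$-complete (Theorem~\ref{thm-two}).
\end{itemize}
In both lower bounds, the two sides of each identity unfold to the same tree, and
all its nodes carry one and the same symbol. The difficulty is therefore entirely
due to negation, and is independent of that of comparing trees. We do not determine
the exact degree of unsolvability at order $1$.

Several of our tools are borrowed. Threads of unfoldings, with their existence and
uniqueness, come from the game semantics of higher-order fixed point logic
\cite{Bruse,KTW,KTK}. Ordinal labels of fixed points go back to \cite{SE}, and
related games over arbitrary complete lattices appear in \cite{BKP}. The
description of the well-founded semantics by the signs on infinite branches is
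familiar from justification theory \cite{DBS}. We prove what we need of these facts.
The closest earlier lower bound is the undecidability of equivalence for
deterministic B\"uchi one-counter automata \cite{BGHH}. It does not apply directly,
since equality of marks concerns the very positions at which two computations
signal, and not only whether they signal infinitely often.

\section{The category $\bCL$}

Let $A$ be a complete lattice with least element $0$ and greatest element $1$. We
put $D(A)=A\x A$ and write $d=(d^+,d^-)$ for its elements. The symbols $+$ and $-$
are called \emph{signs}. Each sign determines a preorder:
$$d\leq^+ e \ \Leftrightarrow\ d^+\leq e^+,\qquad\qquad
  d\leq^- e \ \Leftrightarrow\ d^-\geq e^-.$$
Their intersection is the precision order $\leq_p$. It makes $D(A)$ a complete
lattice with extremal elements $\bot=(0,1)$ and $\top=(1,0)$. For the two-element
lattice $\two$ we write $\four=D(\two)$. Negation on $\four$ is the
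$\leq_p$-monotonic map $\neg(a,a')=(1-a',1-a)$.

The category $\bCL$ of \cite{CE} has the complete lattices as objects and the
$\leq_p$-monotonic functions $D(A)\to D(B)$ as morphisms $A\circarrow B$. Its
products are the direct products. For a morphism $g$ we write $g^+,g^-$ for its two
components. When $g:A\circarrow A$, let
$$s_1(x')=\mu x.\,g^+(x,x'),\qquad s_2(x)=\mu x'.\,g^-(x,x'),$$
where $\mu$ denotes the least fixed point in $A$. Both functions are anti-monotonic.
The \emph{well-founded fixed point} $g^\ddag$ is the $\leq_p$-least fixed point of
$(x,x')\mapsto(s_1(x'),s_2(x))$. Equivalently,
\begin{equation}
\label{eq-wf}
g^\ddag=(a,s_2(a)),\quad\mbox{where}\quad a=\mu x.\,s_1(s_2(x)).
\end{equation}
It is a fixed point of $g$. For $f:A\x B\circarrow A$, the morphism
$f^\ddag:B\circarrow A$ is defined pointwise by $f^\ddag(d)=f(-,d)^\ddag$.

Let $B^A$ be the complete lattice of those functions $A\x A\to B$ that are monotonic
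in the first and anti-monotonic in the second argument, ordered pointwise. We let
$e\in D(B^A)$ act on $D(A)$ by
\begin{equation}
\label{eq-app}
e\,(x,x')=(e^+(x,x'),\,e^-(x',x)).
\end{equation}
This representation of functions by pairs follows \cite{CRS}, see also \cite{Pollaci}.

\begin{prop}
$\bCL$ is a cartesian closed category with exponentials $B^A$.
\end{prop}

{\sl Proof.} Formula (\ref{eq-app}) gives a bijection between $D(B^A)$ and the
$\leq_p$-monotonic functions $D(A)\to D(B)$. Under this bijection $\leq^+$ and
$\leq^-$, and hence $\leq_p$, become the pointwise relations. Thus $D(B^A)$ is the
exponential of $D(A)$ and $D(B)$ among complete lattices and monotonic functions.
The claim follows, since $D$ is a full and faithful functor into that category and
preserves products. \eop

We always use these exponentials, and identify $D(B^A)$ with the set of morphisms
$A\circarrow B$. The map $g\mapsto g^\ddag$ is a morphism $A^A\circarrow A$, namely
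the dagger of evaluation.

\section{Terms and identities}

We present the language of cartesian closed categories by the typed
$\lambda$-calculus \cite{LS}. \emph{Types} are built from countably many base types
by finite products and $\to$. \emph{Terms} are built from typed variables and the
constants $Y_\sigma:(\sigma\to\sigma)\to\sigma$ by abstraction, application, tupling
and projection. Projections are written on the right, as in $M\pi_i$.

An \emph{interpretation} assigns a complete lattice to each base type, and thereby
an object $A_\sigma$ of $\bCL$ to each type $\sigma$. Let $D_\sigma=D(A_\sigma)$. A
\emph{valuation} $\rho$ maps each variable of type $\sigma$ into $D_\sigma$. The
value $\sem{M}\rho\in D_\sigma$ of a term of type $\sigma$ is defined as usual, with
$Y_\sigma$ denoting $g\mapsto g^\ddag$. An identity $M=N$ is \emph{valid} if
$\sem{M}\rho=\sem{N}\rho$ for all interpretations and valuations.

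Base types have order $0$. The order of a product is the largest order of a factor,
and the order of $\sigma\to\tau$ is the maximum of $\mathrm{ord}(\sigma)+1$ and
$\mathrm{ord}(\tau)$. The \emph{order of an identity} is the largest order of a type
$\sigma$ such that $Y_\sigma$ occurs in it. (An empty maximum is $0$.) The identities
of \cite{CE} have order $0$: a morphism variable is a free variable of function
type, and $f^\ddag$ is $\lambda y.Y(\lambda x.f\langle x,y\rangle)$.

A \emph{shape} of a type describes a way of reaching a base type. A base type has
only the empty shape. The shapes of $\sigma\to\tau$ are the sequences $\sigma S$,
where $S$ is a shape of $\tau$. The shapes of $\sigma_1\x\cdots\x\sigma_n$ are the
sequences $\pi_iS$, where $S$ is a shape of $\sigma_i$. A \emph{filling} of a shape
replaces each type in it by a term of that type. A \emph{semantic filling} uses
elements of the sets $D_\sigma$ instead.

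By currying, an element $e\in D_\sigma$ is the same as a family of
$\leq_p$-monotonic maps $\vec d\mapsto e\,\vec d$, one for each shape of $\sigma$,
from semantic fillings to values of base type. Moreover, $e\leq_p e'$ iff
$e\,\vec d\leq_p e'\vec d$ for all semantic fillings. By (\ref{eq-app}) we also
have, for each sign $\epsilon$ and fixed $\vec d$:
\begin{equation}
\label{eq-sup}
(e\,\vec d\,)^\epsilon \mbox{ is a function of } e^\epsilon
\mbox{ alone, and this function preserves all suprema.}
\end{equation}

An identity $M=N$ is equivalent to the finite set of identities $MZ=NZ$, where for
each shape we take one filling $Z$ by distinct new variables. From now on we
therefore consider only identities of base type.

\section{Trees and threads}

A term of base type is either of the form $xE$, where $x$ is a variable and $E$
fills a shape of its type, or it admits exactly one of the \emph{head steps}
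\begin{eqnarray*}
(\lambda x.M)\,N\,E &\to& M[N/x]\,E\\
\langle M_1,\ldots,M_n\rangle\,\pi_i\,E &\to& M_i\,E\\
Y\,N\,E &\to& N\,(Y\,N)\,E.
\end{eqnarray*}
A step of the last kind is an \emph{unfolding}. Head steps preserve values. A term
\emph{diverges} if its sequence of head steps is infinite.

For each $k\geq 1$ we reserve a separate supply of variables that do not occur in
the identity under consideration. For each shape $S$, we fix a filling $Z_{k,S}$ by
distinct variables from the $k$th supply.

The \emph{B\"ohm tree} of a term $M$ of base type is constructed as follows. Each
node carries a term of base type, and the root carries $M$. If the term at a node of
depth $k$ diverges, the node is a leaf labeled $\Omega$. Otherwise the term reduces
to some $xE$, and the label is $(x,S)$, where $S$ is the shape filled by $E$. A
\emph{direction} at this node is a pair $(j,S')$ such that the $j$th entry $E_j$ of
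$E$ is a term and $S'$ is a shape of its type. In this direction the node has a
successor carrying $E_jZ_{k+1,S'}$. We call the passage from $xE$ to this term a
\emph{descent}. Nodes are identified with sequences of directions, and only the
labels are part of the tree. Note that the label of a node determines its directions.

The \emph{run} of $M$ along a branch is the sequence of all head steps and descents
performed on the branch. The \emph{depth} of a head step is the depth of the node at
which it is performed.

An unfolding $YNE\to N(YN)E$ \emph{creates} the occurrence of $Y$ displayed on its
right side. Every other occurrence of $Y$ in the result of a head step or descent is
a \emph{copy} of an occurrence in the preceding term. We use the word copy
reflexively and transitively.

\begin{deff}
A \emph{thread} is an infinite sequence of unfoldings in which each member after the
first unfolds a copy of the occurrence created by the preceding member. The
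\emph{trace} of a thread in a run is the set of the depths of its members.
\end{deff}

In a run along an infinite branch there are only finitely many steps of each depth,
so that traces are infinite subsets of $\N$.

\begin{lem}
\label{lem-thread}
Every run along an infinite branch, and every infinite sequence of head steps,
contains a thread.
\end{lem}

{\sl Proof.} Suppose that there is no thread. Then we can assign ordinals to the
unfoldings so that an unfolding of a copy of the occurrence created by $t$ receives a
smaller ordinal than $t$. Label the occurrence created by $t$, and its copies, with
the ordinal of $t$. Label the initial occurrences and their copies with an ordinal
larger than all of these. We obtain an infinite sequence of head steps and descents
in which every unfolding has the form
$$Y^\alpha NE\to N(Y^\beta N)E,\qquad \beta<\alpha.$$
We show by Tait's method \cite{Tait} that there is no such sequence, even when
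descents may use arbitrary fillings by variables.

Call a labeled term of base type \emph{good} if no such infinite sequence starts from
it. By induction on types, call any other term $M$ good if $ME$ is good for all
fillings $E$ by good terms. Good terms are closed under application and projection.

Variables are good, by induction on their types. Indeed, if the entries of $E$ are
good, then a descent from $xE$ leads to $E_jZ$, where $E_j$ is good and the variables
in $Z$ have smaller types than $x$. Each $Y^\alpha$ is good, by induction on
$\alpha$: if $N$ and the entries of $E$ are good, then so is $N(Y^\beta N)E$ for all
$\beta<\alpha$. It now follows by induction on $M$ that each substitution of good
terms into $M$ yields a good term. For an abstraction or a tuple followed by a good
filling, one uses that the only possible step leads to a term that is good by the
induction hypothesis. Taking the identity substitution, we see that all labeled terms
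are good. \eop

\section{Fixed points and signs}

In this section we relate threads to values. Fix an interpretation and an infinite
cardinal $\kappa$ larger than the cardinality of every $A_\sigma$. We first
approximate the well-founded fixed point from below and from above.

\begin{lem}
\label{lem-approx}
For each $A=A_\sigma$ there are morphisms $L_\alpha,U_\alpha:A^A\circarrow A$,
$\alpha\leq\kappa$, such that for all $g:A\circarrow A$ we have
$L_\kappa g=U_\kappa g=g^\ddag$ and
\begin{align*}
(L_\alpha g)^+&=\bigvee_{\beta<\alpha}g^+(L_\beta g), &
(L_\alpha g)^-&=g^-(L_\alpha g),\\
(U_\alpha g)^-&=\bigvee_{\beta<\alpha}g^-(U_\beta g), &
(U_\alpha g)^+&=g^+(U_\kappa g).
\end{align*}
\end{lem}

{\sl Proof.} Let $a$ be as in (\ref{eq-wf}), and let $c$ be the least fixed point of
the monotonic function $\varphi(x)=g^+(x,s_2(x))$. From $a=s_1(s_2(a))$ we get
$\varphi(a)=a$, so that $c\leq a$. From $g^+(c,s_2(c))=c$ we get
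$s_1(s_2(c))\leq c$, so that $a\leq c$. Hence $a=c$. Define
$$x_\alpha=\bigvee_{\beta<\alpha}\varphi(x_\beta),\qquad
  y_\alpha=\bigvee_{\beta<\alpha}g^-(a,y_\beta),$$
and let $L_\alpha g=(x_\alpha,s_2(x_\alpha))$ and $U_\alpha g=(a,y_\alpha)$. By the
choice of $\kappa$ we have $x_\kappa=a$ and $y_\kappa=s_2(a)$, and the stated
equations follow.

If $g$ increases with respect to $\leq_p$, then $g^+$ increases and $g^-$ decreases.
Thus $s_2$ decreases, and $\varphi$, $x_\alpha$ and $a$ increase. Consequently
$s_2(x_\alpha)$ and $y_\alpha$ decrease. So $L_\alpha$ and $U_\alpha$ are
$\leq_p$-monotonic. \eop

A \emph{lower term} is obtained from a term by replacing each occurrence of $Y$ with
some constant $L_\alpha$. An \emph{upper term} uses the constants $U_\alpha$. Let
$\epsilon$ be a sign. An \emph{$\epsilon$-step} is a head step between lower terms,
or between upper terms, in which copies keep their ordinals and an unfolding has the
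form
$$\begin{array}{lll}
L_\alpha NE\to N(L_\beta N)E, & \beta<\alpha \mbox{ if } \epsilon=+, &
\beta=\alpha \mbox{ if } \epsilon=-,\\[2pt]
U_\alpha NE\to N(U_\beta N)E, & \beta<\alpha \mbox{ if } \epsilon=-, &
\beta=\kappa \mbox{ if } \epsilon=+.
\end{array}$$

\begin{lem}
\label{lem-step}
Let $P$ be a lower and $Q$ an upper term of base type $o$, not of the form $xE$, and
let $c\in D_o$.
\begin{enumerate}
\item If $\sem{P}\rho\not\leq^\epsilon c$, then there is an $\epsilon$-step $P\to P'$
with $\sem{P'}\rho\not\leq^\epsilon c$.
\item If $c\not\leq^\epsilon\sem{Q}\rho$, then there is an $\epsilon$-step $Q\to Q'$
with $c\not\leq^\epsilon\sem{Q'}\rho$.
\end{enumerate}
\end{lem}

{\sl Proof.} Only unfoldings can change the value. Let $P=L_\alpha NE$ and
$P_\beta=N(L_\beta N)E$. By Lemma~\ref{lem-approx} and (\ref{eq-sup}),
$$(\sem{P}\rho)^+=\bigvee_{\beta<\alpha}(\sem{P_\beta}\rho)^+,\qquad
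  (\sem{P}\rho)^-=(\sem{P_\alpha}\rho)^-.$$
If the supremum is not below $c^+$, then one of its members is not. This proves the
first claim for $\epsilon=+$, and for $\epsilon=-$ we take $P'=P_\alpha$. The second
claim follows in the same way from the equations for $U_\alpha$, since
$c\not\leq^-\sem{Q}\rho$ means that $(\sem{Q}\rho)^-$ is not below $c^-$. \eop

\begin{cor}
\label{cor-div}
If a lower term $P$ diverges (when its ordinals are ignored), then
$(\sem{P}\rho)^+=0$. If an upper term $Q$ diverges, then $(\sem{Q}\rho)^-=0$. A
divergent ordinary term has the value $(0,0)$.
\end{cor}

{\sl Proof.} Otherwise Lemma~\ref{lem-step}, with $c=(0,0)$, gives an infinite
sequence of $+$-steps from $P$, or of $-$-steps from $Q$. It has a thread by
Lemma~\ref{lem-thread}, and the ordinals decrease strictly along the thread. This is
impossible. For the last claim, replace $Y$ by $L_\kappa$ and by $U_\kappa$. \eop

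Let $\vec\epsilon=(\epsilon_k)_{k\in\N}$ be a sequence of signs. Call a set
$X\subseteq\N$ \emph{$\vec\epsilon$-negative} if $\epsilon_k=-$ for all but finitely
many $k\in X$. A \emph{lower} (or \emph{upper}) \emph{$\vec\epsilon$-labeling} of a
run turns its terms into lower (or upper) terms so that each head step of depth $k$
is an $\epsilon_k$-step and the descents preserve ordinals.

\begin{lem}
\label{lem-label}
If a run along an infinite branch has a lower $\vec\epsilon$-labeling, then all of its
traces are $\vec\epsilon$-negative. If it has an upper $\vec\epsilon$-labeling, then
none of them is.
\end{lem}

{\sl Proof.} In a lower labeling the ordinals never increase along a thread, and they
decrease at each member whose depth has sign $+$. So there are finitely many such
members. In an upper labeling, the ordinals along a thread with an
$\vec\epsilon$-negative trace would eventually decrease at every member. \eop

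The next proposition constructs a model that follows a single branch and inserts
negations at prescribed places. We identify $D(\two^\N)$ with $\four^\N$ and write
$d[k]\in\four$ for the $k$th coordinate of $d$. For $v\in\four$, let $v\Vdash +$ mean
that $v^+=1$, and let $v\Vdash -$ mean that $v^-=0$. Negation exchanges these two
conditions.

\begin{prop}
\label{prop-model}
Consider an infinite branch with labels $(x_k,S_k)$ and directions $(j_k,S'_k)$,
$k\in\N$, and a sequence of signs $\vec\epsilon$. Interpret all base types by
$\two^\N$. There is a valuation $\rho$ with the following property. If the B\"ohm tree
of $M$ contains this labeled branch, and $X$ is any trace of the run of $M$ along it,
then
$$(\sem{M}\rho)[0]\Vdash\epsilon_0 \quad\Leftrightarrow\quad
X \mbox{ is } \vec\epsilon\mbox{-negative}.$$
\end{prop}

{\sl Proof.} Let $\delta_k:\four\to\four$ be the identity if
$\epsilon_k=\epsilon_{k+1}$, and negation otherwise. Write $Z_{k+1}$ for
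$Z_{k+1,S'_k}$. For a variable $x$, a shape $S$ of its type and a semantic filling
$\vec d$ of $S$, put
\begin{equation}
\label{eq-model}
(\rho(x)\,\vec d\,)[k]=
\left\{\begin{array}{ll}
\delta_k\big((d_{j_k}\,\rho(Z_{k+1}))[k+1]\big) & \mbox{if } (x,S)=(x_k,S_k),\\[2pt]
(0,0) & \mbox{otherwise.}
\end{array}\right.
\end{equation}
The variables in $Z_{k+1}$ have smaller types than $x_k$, and the right side is
$\leq_p$-monotonic in $\vec d$. So (\ref{eq-model}) defines $\rho$ by induction on
types. For every filling $E$ of $S_k$ by ordinary, lower or upper terms, we have
\begin{equation}
\label{eq-descent}
(\sem{x_kE}\rho)[k]\Vdash\epsilon_k \quad\Leftrightarrow\quad
(\sem{E_{j_k}Z_{k+1}}\rho)[k+1]\Vdash\epsilon_{k+1}.
\end{equation}

Suppose that $(\sem{M}\rho)[0]\Vdash\epsilon_0$. Replace each $Y$ in $M$ by
$L_\kappa$. We extend this to a lower $\vec\epsilon$-labeling of the run in which the
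value $d$ of each term of depth $k$ satisfies $d[k]\Vdash\epsilon_k$. This condition
says that $d\not\leq^{\epsilon_k}c$, where $c[k]=\bot$ and all other coordinates of
$c$ are $\top$. So it can be maintained at head steps by Lemma~\ref{lem-step}, and it
is preserved at descents by (\ref{eq-descent}). By Lemma~\ref{lem-label}, $X$ is
$\vec\epsilon$-negative.

In the opposite case, replace each $Y$ by $U_\kappa$. The failure of
$d[k]\Vdash\epsilon_k$ says that $c'\not\leq^{\epsilon_k}d$, where $c'[k]=\top$ and all
other coordinates are $\bot$. The same argument gives an upper
$\vec\epsilon$-labeling, so that $X$ is not $\vec\epsilon$-negative. \eop

Write $X\sim X'$ if the symmetric difference of $X$ and $X'$ is finite. When
$X\not\sim X'$, there is a sequence $\vec\epsilon$ for which exactly one of the two sets
is $\vec\epsilon$-negative. Indeed, if $X\setminus X'$ is infinite, say, let
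$\epsilon_k=-$ iff $k\in X'$. By Proposition~\ref{prop-model}, all traces of one run are
therefore equivalent. Together with Lemma~\ref{lem-thread}, this justifies the following
definition.

\begin{deff}
The \emph{mark} of $M$ on an infinite branch of its B\"ohm tree is the $\sim$-class of
the trace of any thread in the run of $M$ along the branch.
\end{deff}

We specify a mark by giving one of its members. To compute it, it is enough to exhibit
one thread.

\section{The valid identities}

\begin{thm}
\label{thm-char}
The following are equivalent for terms $M,N$ of the same base type.
\begin{enumerate}
\item The identity $M=N$ is valid.
\item The identity holds when every base type is interpreted by $\two^\N$.
\item $M$ and $N$ have the same B\"ohm tree, and the same mark on each infinite branch.
\end{enumerate}
\end{thm}

{\sl Proof.} The first condition clearly implies the second. We show that the second
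implies the third.

Suppose that the trees differ. Take a common node of least depth $m$ at which the
labels differ. By symmetry, we may assume that its label for $M$ is some $(x_m,S_m)$
rather than $\Omega$. Define $\rho$ by (\ref{eq-model}) in the coordinates $k<m$, using
the path to this node and taking each $\delta_k$ to be the identity. Let
$(\rho(x_m)\vec d\,)[m]=(1,1)$ for all semantic fillings $\vec d$ of $S_m$, and let all
remaining coordinates of all variables be $(0,0)$. For both terms, coordinate $0$ of the
value equals coordinate $m$ of the value of the term carried by the chosen node. For $M$
this is $(1,1)$. For $N$ it is $(0,0)$, by the definition of $\rho$ or by
Corollary~\ref{cor-div}.

Suppose next that the trees agree, but the marks on some branch differ. Choose
$\vec\epsilon$ so that exactly one of the two marks is $\vec\epsilon$-negative. The
valuation of Proposition~\ref{prop-model} then separates $M$ and $N$.

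Finally, assume the third condition. By symmetry, it suffices to refute
$\sem{M}\rho_0\not\leq_p\sem{N}\rho_0$ in an arbitrary interpretation. We construct a
branch of the common tree. At its node of depth $k$ we shall have a lower version $P_k$
of the term carried for $M$, an upper version $Q_k$ of the term carried for $N$, a
valuation $\rho_k$ and a sign $\epsilon_k$, such that
\begin{equation}
\label{eq-inv}
\sem{P_k}\rho_k\not\leq^{\epsilon_k}\sem{Q_k}\rho_k.
\end{equation}
At the root, replace $Y$ by $L_\kappa$ in $M$ and by $U_\kappa$ in $N$, and choose
$\epsilon_0$ accordingly.

Assume (\ref{eq-inv}). The node is not labeled $\Omega$, since then
Corollary~\ref{cor-div} would give $\sem{P_k}\rho_k\leq_p\sem{Q_k}\rho_k$. Apply
Lemma~\ref{lem-step} repeatedly, first on the left side of (\ref{eq-inv}) and then on the
right. By $\epsilon_k$-steps we reach terms $xE$ and $xE'$, with the same variable and
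shape, such that $\sem{xE}\rho_k\not\leq^{\epsilon_k}\sem{xE'}\rho_k$. Since $\rho_k(x)$
is $\leq_p$-monotonic, there is some $j$ with
$\sem{E_j}\rho_k\not\leq_p\sem{E'_j}\rho_k$. Hence there are a shape $S'$, a semantic
filling $\vec d$ of $S'$ and a sign $\epsilon_{k+1}$ with
$$(\sem{E_j}\rho_k)\,\vec d\ \not\leq^{\epsilon_{k+1}}\ (\sem{E'_j}\rho_k)\,\vec d.$$
Descend in the direction $(j,S')$. Let $\rho_{k+1}$ agree with $\rho_k$, except that it
maps the new variables $Z_{k+1,S'}$ to $\vec d$. Then (\ref{eq-inv}) holds for $k+1$.

On the resulting infinite branch, the run of $M$ has a lower and the run of $N$ an upper
$\vec\epsilon$-labeling. By Lemma~\ref{lem-label} the marks differ, a contradiction. \eop

\begin{remark}
{\rm
The theorem explains the counterexamples of \cite{CE}. The three terms $Yf$,
$Y(\lambda x.f(fx))$ and $f(Y(\lambda x.f(fx)))$ have the same tree, which is a single
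branch. Their marks are $\N$, the even numbers and the odd numbers. Thus the squaring and
composition identities fail. The double dagger identity
$Y(\lambda y.Y(\lambda x.gxy))=Y(\lambda x.gxx)$ fails on a branch that alternates between
the two arguments of $g$.
}
\end{remark}

For the arithmetical and analytical hierarchies we refer to \cite{Rogers}. Hardness is
meant with respect to computable many-one reductions.

\begin{cor}
\label{cor-upper}
The set of valid identities belongs to $\Pi^1_1$.
\end{cor}

{\sl Proof.} Inequality of B\"ohm trees is an arithmetical condition. When the trees are
equal, the identity fails iff there exist an infinite branch, and a thread in each of the
two runs along it, such that the traces have infinite symmetric difference. The runs and
their copy relations are computable from the branch. So this condition consists of
existential function quantifiers followed by an arithmetical formula. \eop

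\begin{prop}
\label{prop-zero}
Validity is decidable for identities of order $0$, with free variables of arbitrary types.
\end{prop}

{\sl Proof.} Treating $Y$ as a variable, bring each side to $\eta$-long $\beta$-normal form
with distinct bound variables. This preserves values and order. A subterm of base type now
has one of the forms
$$Y(\lambda z.T)\,\Pi,\qquad z\,\Pi,\qquad xE.$$
Here $T$ is a nested tuple of terms of base type, $\Pi$ is a sequence of projections, $z$
is a variable bound as in the first form, and $x$ is any other variable.

The occurrences of these subterms are the vertices of a finite graph. From a vertex of the
first or second form, a silent edge leads to the component of $T$ selected by $\Pi$. We
call it an \emph{entry} or a \emph{return} to $z$, respectively. From $xE$, an edge with
direction $(j,S')$ leads to the subterm of $E_j$ reached through the abstractions and tuples
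prescribed by $S'$.

A run follows a path in this graph, with silent edges corresponding to unfoldings. By
induction on the path, its term at a vertex is a substitution instance of that vertex. Each
$z$ is replaced by the term $YN$ created at the latest entry or return to $z$. Each other
bound variable is replaced by the new variable introduced at the latest passage through its
binder. On an infinite branch, let $z$ be an outermost variable with infinitely many returns.
Eventually the path stays within the body of $z$, and the later returns to $z$ form a thread.
So the mark is the set of depths of the returns to $z$.

The graph is a deterministic finite automaton reading directions, and $\Omega$ arises exactly
from silent cycles. By the above description, the label at depth $k$ is definable from the
sequence of directions in the monadic second-order logic of one successor. (A new variable is
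specified by the depth of its introduction and its position in the filling.) The same is true
of the set that represents the mark. Thus the third condition of Theorem~\ref{thm-char} is
effectively expressed by a sentence of this logic, which is decidable \cite{Buchi}. \eop

\section{Some identities that are hard to decide}

In this section there is one base type $o$ and one free variable $b:o\to\cdots\to o\to o$,
whose arguments are indexed by a finite alphabet $\Gamma$. We write
$[\gamma\mapsto M_\gamma]$ for $b$ applied to the terms $M_\gamma$, and use $*$ for all letters
not listed. Directions are identified with letters, so that a run may be said to \emph{read} a
word. The empty word is denoted $\Lambda$, and the reversal of $v$ by $\rev(v)$. Bound
variables in abbreviations are chosen so as to avoid capture.

We use the standard reduction of the halting problem to the modified Post correspondence
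problem \cite[Section 8.5]{HU}, in which the input occurs only in the initial pair. It gives the
following. From an index of a recursively enumerable set $R\subseteq\{0,1\}^*$ one can compute
finite alphabets $I$ and $\Sigma\supseteq\{0,1\}$, homomorphisms $h_0,h_1:I^*\to\Sigma^*$ and
words $c,d,e\in\Sigma^*$, such that for all $p\in\{0,1\}^*$,
$$p\in R\quad\Leftrightarrow\quad c\,p\,d\,h_0(u)=e\,h_1(u)\ \mbox{ for some } u\in I^*.$$
Let $\Gamma$ be the disjoint union of $I$, $\Sigma$ and two new letters $\$$ and $\#$. Put
$$V_0(p)=\{u\,\$\,\rev(c\,p\,d\,h_0(u)) : u\in I^*\},\qquad
  V_1(p)=\{u\,\$\,\rev(e\,h_1(u)) : u\in I^*\}.$$
Then
\begin{equation}
\label{eq-post}
p\in R\quad\Leftrightarrow\quad V_0(p)\cap V_1(p)\neq\emptyset.
\end{equation}

\subsection{Tests}

For terms $n,x,y$ of type $o$, $v\in\Sigma^*$, $a\in\Sigma$ and $i\in\{0,1\}$, define
\begin{eqnarray*}
W(n)&=&Y_o(\lambda z.[\#\mapsto n;\ *\mapsto z])\\
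K(n,y)&=&[\#\mapsto y;\ *\mapsto W(n)]\\
C_\Lambda(n,x)&=&x\\
C_{va}(n,x)&=&[a\mapsto C_v(n,x);\ \#\mapsto n;\ *\mapsto W(n)]\\
F_i(n)&=&Y_{o\to o}\big(\lambda F\lambda x.[\,j\mapsto F\,C_{h_i(j)}(n,x)\ \ (j\in I);\\
&&\qquad\qquad\qquad \$\mapsto x;\ \#\mapsto n;\ *\mapsto W(n)\,]\big).
\end{eqnarray*}
Binary words are stored as terms of type $\theta=o\to o\to o$. For $f:\theta$ and
$a\in\{0,1\}$, let $f\cdot a=\lambda n\lambda x.C_a(n,f\,n\,x)$. Let
$f_\Lambda=\lambda n\lambda x.x$ and $f_{pa}=f_p\cdot a$. The two \emph{tests} are
\begin{eqnarray*}
T_0(f;y,n)&=&F_0(n)\ C_d\big(n,\,f\,n\,C_c(n,K(n,y))\big)\\
T_1(f;y,n)&=&F_1(n)\ C_e(n,K(n,y)).
\end{eqnarray*}

\begin{lem}
\label{lem-test}
Let $t$ be a finite word without $\#$. After reading $t\#$, the run of $T_i(f_p;y,n)$
arrives at a copy of $y$ if $t\in V_i(p)$, and at a copy of $n$ otherwise. On an infinite
word without $\#$, the run has a thread with cofinite trace.
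\end{lem}

{\sl Proof.} The term $W(n)$ unfolds its $Y$ before each letter, and arrives at $n$ after the
first $\#$. The terms $C_v(n,x)$ and $f_v\,n\,x$ read $\rev(v)$ and continue as $x$. The term
$F_i(n)\,x$ unfolds its $Y$, and on reading $j\in I$ becomes $F_i(n)\,C_{h_i(j)}(n,x)$. So after
$u\$$ it reads $\rev(h_i(u))$ and continues as $x$. Thus a word of $V_i(p)$ leads to $K(n,y)$,
and a following $\#$ leads to $y$. At the first deviation from this pattern, the run arrives at
$n$ if the letter read is $\#$, and at $W(n)$ otherwise. This proves the first claim.

On a word in $I^\omega$, the unfoldings of $F_i(n)$ form a thread. On any other infinite word
without $\#$ the run reaches $W(n)$, whose unfoldings form a thread. Both traces are
cofinite. \eop

\subsection{Two phases}

We now build a program that performs the test $T_i$ while it is in phase $i$, and changes its
phase whenever the test fails. Two copies of it are started in different phases. If only one of
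them fails a test, they coincide from then on. If both fail, they exchange phases, but an outer
recursion records the event at the same depth in both. Hence only words accepted by both tests
can distinguish the copies.

There are two versions. Each specifies a type $\tau$, terms $J(k)$ and $G_i(y,n)$ of type $\tau$
for $k,y,n:\tau$, a set of words called \emph{preambles}, and a \emph{stored word}.

\medskip
{\sc First version.} The stored word is a fixed $p\in\{0,1\}^*$, and a preamble is any single
letter. We let
$$\tau=o,\qquad J(k)=[*\mapsto k],\qquad G_i(y,n)=T_i(f_p;y,n).$$

{\sc Second version.} The stored word is initially empty. A preamble is a word $q1$, where $q$
does not contain the letter $1$. It appends $0^{|q|}1$ to the stored word. We let
$\tau=\theta\to o$ and
\begin{eqnarray*}
J(k)&=&Y_\tau\big(\lambda g\lambda f.[1\mapsto k\,(f\cdot 1);\ *\mapsto g\,(f\cdot 0)]\big)\\
G_i(y,n)&=&\lambda f.\,T_i(f;\,y f,\,n f).
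\end{eqnarray*}

In both versions, numbering the components of a pair by $0$ and $1$, define
\begin{eqnarray*}
\Phi_0(n)&=&Y_\tau\big(\lambda s.\,J(G_0(s,n))\big)\\
\Phi_1(n)&=&J\big(Y_\tau(\lambda s.\,G_1(J(s),n))\big)\\
\Theta&=&Y_{\tau\x\tau}\big(\lambda z.\langle\Phi_0(z\pi_1),\,\Phi_1(z\pi_0)\rangle\big).
\end{eqnarray*}
Note that $\Phi_0$ and $\Phi_1$ place their recursions like the two sides of the composition
identity. Let $M_i=\Theta\pi_i$ in the first version, and $M_i=\Theta\pi_if_\Lambda$ in the
second. The identity $M_0=M_1$ has order $1$ and $2$, respectively.

A \emph{round} consists of a preamble, a \emph{test word} without $\#$, and the letter $\#$. No
round is a proper prefix of another. So each $w\in\Gamma^\omega$ splits uniquely into infinitely
many rounds, or into finitely many rounds and a remainder that does not begin with a round. Let
$t_r$ be the test word of the $r$th round, and $p_r$ the stored word after its preamble. Let
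$X_0$ be the set of depths at which rounds begin, and $X_1$ the set of depths at which their
preambles end. These data depend only on $w$, and $X_0\cap X_1=\emptyset$.

\begin{lem}
\label{lem-phases}
In both versions, the B\"ohm trees of $M_0$ and $M_1$ are the full $\Gamma$-branching tree
labeled by $b$. Moreover, the following hold for $w\in\Gamma^\omega$.
\begin{enumerate}
\item If the marks of $M_0$ and $M_1$ on $w$ differ, then $w$ has infinitely many rounds, and
$t_r\in V_0(p_r)\cap V_1(p_r)$ for all but finitely many $r$.
\item If $w$ has infinitely many rounds and $t_r\in V_0(p_r)\cap V_1(p_r)$ for all $r$, then the
marks are $X_0$ and $X_1$, and thus differ.
\end{enumerate}
\end{lem}

{\sl Proof.} In the second version, each term of type $\tau$ reached below is applied to $f_p$,
where $p$ is the current stored word. We omit this argument. In both versions, $J(k)$ reads a
preamble and arrives at $k$, with the stored word updated as prescribed.

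Unfolding $\Theta\pi_i$ leads to $\Phi_i(\Theta\pi_{1-i})$, where the head of $\Theta$ is a copy
of the occurrence just created. Suppose that the $r$th round starts from this term. We then say
that it has \emph{phase} $i$. In phase $0$, the run unfolds the $Y_\tau$ displayed in $\Phi_0$,
reads the preamble, and starts the test $T_0$. In phase $1$, it reads the preamble, unfolds the
$Y_\tau$ displayed in $\Phi_1$, and starts $T_1$. By Lemma~\ref{lem-test} there are two outcomes.

If $t_r\in V_i(p_r)$, the round \emph{succeeds}. It ends at $\Phi_i(\Theta\pi_{1-i})$, whose
displayed $Y_\tau$ is a copy of the one created in this round. Otherwise the round \emph{fails}.
It ends at $\Theta\pi_{1-i}$, which is unfolded at once, and the phase changes. In either case, the
head of $\Theta$ at the end of the round is a copy of the occurrence created by the previous
unfolding of $\Theta$.

If there are finitely many rounds, the run on the remainder either stays in $J$ (in the second
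version) or stays in a test. In particular, no run diverges, which proves the claim on the trees.
We can also read off a thread, and hence the mark, in each case.
\begin{itemize}
\item If there are finitely many rounds, the mark is $\N$. The thread is given by the unfoldings
of $J$ or by Lemma~\ref{lem-test}.
\item If infinitely many rounds fail, the unfoldings of $\Theta$ form a thread. The mark is the
set of depths at which the failed rounds end.
\item If there are infinitely many rounds and only finitely many fail, the phase is eventually a
constant $i$. The later unfoldings of the $Y_\tau$ in $\Phi_i$ form a thread, and the mark is $X_i$.
\end{itemize}
The second claim follows, since the run of $M_i$ then stays in phase $i$.

For the first claim, suppose that the marks differ. Then there are infinitely many rounds. If the
two runs had the same phase in some round, they would have the same phases and outcomes ever after,
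and so the same mark. Thus their phases always differ, which means that in each round both succeed
or both fail. If they failed infinitely often, the marks would again be equal. So from some round
on both succeed, one in phase $0$ and the other in phase $1$. \eop

\subsection{Lower bounds}

\begin{thm}
\label{thm-one}
The set of valid identities of order at most $1$ is $\Pi^0_1$-hard, and hence not recursively
enumerable. This holds already for identities whose only free variable is $b$, which use $Y$ only
at the types $o$, $o\x o$ and $o\to o$, and whose two sides have the same B\"ohm tree. It remains
true if only finite lattices are admitted.
\end{thm}

{\sl Proof.} Fix a $\Sigma^0_1$-complete set $R$. Given $p$, form the identity $M_0=M_1$ of the
first version. If $p\notin R$, it is valid by (\ref{eq-post}), Lemma~\ref{lem-phases} and
Theorem~\ref{thm-char}.

If $p\in R$, choose $t\in V_0(p)\cap V_1(p)$ and a letter $\gamma$. Let $w=(\gamma t\#)^\omega$ and
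$\ell=|t|+2$. By Lemma~\ref{lem-phases}, the marks on $w$ are $\ell\N$ and $\ell\N+1$. Let
$\epsilon_k=-$ iff $\ell$ divides $k$. Only the first mark is $\vec\epsilon$-negative, so the
valuation of Proposition~\ref{prop-model} refutes the identity. Writing $w=w_0w_1\cdots$, this
valuation is given by
\begin{equation}
\label{eq-program}
(\rho(b)\,\vec d\,)[k]=\delta_k(d_{w_k}[k+1]).
\end{equation}
Since $w_k$, $\epsilon_k$ and $\delta_k$ depend only on $k$ modulo $\ell$, the proof of
Proposition~\ref{prop-model} applies unchanged with coordinates taken modulo $\ell$. Hence the
identity fails in the finite lattice $\two^\ell$. \eop

\begin{thm}
\label{thm-two}
The set of all valid identities is $\Pi^1_1$-complete. So is the set of valid identities of order
at most $n$, for each $n\geq 2$. Hardness holds already for identities of order $2$ whose only free
variable is $b$ and whose two sides have the same B\"ohm tree.
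\end{thm}

{\sl Proof.} The upper bound is Corollary~\ref{cor-upper}. Let $H\subseteq\N$ be a $\Pi^1_1$ set. By
Kleene's normal form \cite[Chapter 16]{Rogers}, there is a uniformly recursive sequence of
prefix-closed sets $\mathcal{T}_m\subseteq\N^*$ such that $m\in H$ iff $\mathcal{T}_m$ has no
infinite path. Given $m$, form the identity $M_0=M_1$ of the second version for
$$R=\{0^{a_1}1\cdots 0^{a_r}1 : (a_1,\ldots,a_r)\in\mathcal{T}_m\}.$$
The identity is computable from $m$. We show that it fails iff $\mathcal{T}_m$ has an infinite path.

Let $a_1,a_2,\ldots$ be an infinite path and $p_r=0^{a_1}1\cdots 0^{a_r}1$. By (\ref{eq-post}) we
can choose $t_r\in V_0(p_r)\cap V_1(p_r)$ for each $r$. By Lemma~\ref{lem-phases}, the marks differ on
$$0^{a_1}1\,t_1\,\#\ 0^{a_2}1\,t_2\,\#\cdots,$$
so that the identity fails by Theorem~\ref{thm-char}.

Conversely, if the identity fails, then the marks differ on some word $w$. By Lemma~\ref{lem-phases}
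and (\ref{eq-post}), $w$ has infinitely many rounds and $p_r\in R$ for all large $r$. Let $a_r+1$ be
the length of the $r$th preamble. Then $(a_1,\ldots,a_r)\in\mathcal{T}_m$ for all large $r$. Since
$\mathcal{T}_m$ is prefix-closed, it has an infinite path. \eop

\begin{cor}
No recursively enumerable set of identities or quasi-identities true in $\bCL$ implies all valid
identities of order at most $1$. No such set in $\Sigma^1_1$ implies all valid identities of order
at most $2$.
\end{cor}

{\sl Proof.} Derivations are finite. So the consequences of a recursively enumerable set are
recursively enumerable, and those of a $\Sigma^1_1$ set form a $\Sigma^1_1$ set. Now apply
Theorems~\ref{thm-one} and~\ref{thm-two}. \eop

\begin{cor}
For each $n\geq 1$, the identities of order at most $n$ that hold in all finite lattices form a
$\Pi^0_1$-complete set. Some identity of order $2$ holds in all finite lattices but fails in $\two^\N$.
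\end{cor}

{\sl Proof.} In a finite interpretation all types are finite, and an identity can be checked
effectively. This gives membership in $\Pi^0_1$, and hardness is part of Theorem~\ref{thm-one}. By
Theorem~\ref{thm-two}, the valid identities of order $2$ do not form a $\Pi^0_1$ set. So some
identity of order $2$ holds in all finite lattices without being valid. It fails in $\two^\N$ by
Theorem~\ref{thm-char}. \eop

\begin{remark}
{\rm
In both reductions, an invalid identity is refuted by a valuation of the form (\ref{eq-program}).
This is the four-valued consequence operator of a propositional program in which each rule body is a
single literal. It is symmetric in the sense of \cite{DMT,CE}. Hence both lower bounds remain true
when $b$ ranges only over symmetric morphisms.
}
\end{remark}

\section{Conclusion}

We have shown that B\"ohm trees with marks describe the identities of the well-founded fixed point
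in the cartesian closed category $\bCL$. These identities are decidable as long as recursion is
confined to types of order $0$. Once functions are defined recursively, they admit neither a decision
procedure nor an effective axiomatization, and from order $2$ on they are $\Pi^1_1$-complete.

Two questions remain open. The first is the exact degree at order $1$, which lies between $\Pi^0_1$
and $\Pi^1_1$. It would be $\Pi^0_1$ if every invalid identity of order $1$ failed in a finite
lattice. The second concerns other function spaces. Our results are proved for the exponentials of
$\bCL$, in which functions act on arbitrary pairs. In the semantics of \cite{Bogaerts}, functions act
on two-valued arguments only. It would be interesting to know which of our results carry over to that
setting.

\end{document}
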